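# Bilevel optimization: what the feasible set knows about the lower level

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the feasible set $M$ of an optimistic bilevel problem determines the singularities of the lower level. Here $M$ is taken as a bare set, up to $C^\infty$-diffeomorphisms which may mix the leader's variable $x$ with the follower's variable $y$. We answer the question at regular points. At such a point all global minimizers of the lower level satisfy LICQ and strict complementarity, have finite multiplicity, and obey a transversality condition on 3-jets. For unconstrained lower levels with compact sublevel sets, generically all points are regular, in all dimensions. We prove that the germ of $M$ at a regular point determines the contact classes of all global minimizers, up to one explicit ambiguity in corank one. At versal points these data and $\dim(x)$ form a complete invariant. Consequently, in the unconstrained case, generic feasible sets have a finite list of smooth local models exactly if $\dim(y)=1$ or $\dim(x)\le 6$. Otherwise no countable list suffices.

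**Keywords** Bilevel programming · Feasible set · Contact equivalence · Normal forms · Moduli

**Mathematics Subject Classification** 90C31 · 58K40

## 1 Introduction

Let the follower in a bilevel problem solve

$$L(x):\quad \min_y\ g(x,y)\quad\text{s.t.}\quad h_j(x,y)\ge 0,\ j\in J,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $J$ is finite, and all data are smooth, i.e. $C^\infty$. In the optimistic formulation the leader minimizes over

$$M:=\{(x,y)\mid y\in\operatorname{Argmin}L(x)\}.$$

We assume throughout that

$$\{(x,y)\mid \|x\|\le c,\ g(x,y)\le c,\ h_j(x,y)\ge0,\ j\in J\}\ \text{ is compact for all } c. \tag{1}$$

Jongen and Shikhman [9] describe $M$ for generic data and $n=1$. For larger $n$ they argue that a full description is obstructed by the classification of singularities, since no complete list of local minimizers is known in two or more variables.

This presupposes that different singularities produce different feasible sets, which is not evident. The leader's objective is an arbitrary function of $(x,y)$, so the relevant coordinate changes need not respect the splitting into $x$ and $y$. They forget the projection to $x$-space and the values of $g$. Already in [9], Types 2 and 5-2 produce the same kink. We therefore ask: *which information about the lower level is contained in the set $M$ alone?*

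Our main result (Theorem 4.2) answers this at regular points $(\bar x,\bar y)$, see Definition 3.1. The germ of $M$ determines, up to contact equivalence, the singularity of $L(\bar x)$ at $\bar y$ and those at all competing global minimizers. There is one exception: a singularity $z^{2d+2}$ at $\bar y$ looks like a nondegenerate $\bar y$ with an additional competitor $z^{2d}$. At versal points nothing else is visible apart from $n$ (Theorem 4.3). For $J=\emptyset$, generically all points are regular (Theorem 4.1), and we find the exact dimensions in which $M$ has finitely many local models (Theorem 4.4).

The case $J=\emptyset$, $m=1$ was studied in [4] by means of one-dimensional singularities. Without genericity, smooth bilevel problems can be arbitrarily complicated [2]. The papers [7,8] treat prevalence of lower level regularity and the size of the bifurcation set. Local minima of small codimension are classified in [16], and normal forms of the optimal value function for $n\le6$ go back to [3]. These works do not recover the lower level from $M$.

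The closest results belong to singularity theory. An isolated complex hypersurface singularity is determined by its Tjurina algebra [13]. Reconstruction from the discriminant is the subject of [5,17]. A Legendrian germ determines its generating family [1, Sect. 20]. Our treatment of the competitors adapts this last argument. It does not reach the singularity at $\bar y$ itself: in corank at least two, the boundary of $M$ has a whole projective space of limiting conormals, and its generating function has non-isolated critical points. The main work of this paper, Proposition 3.5, deals with that case.

Section 2 contains examples. Section 3 shows how the singularities are read off from the boundary of $M$. The main results follow in Sect. 4. In Sect. 5 we show what changes when multipliers vanish.

We use the following notation. Two set germs are *diffeomorphic* if there are smooth maps between the ambient spaces which restrict to mutually inverse maps of the germs. Let $\mathcal E$ be the ring of smooth germs at $0\in\mathbb R^r$ and $\mathfrak m$ its maximal ideal. For $f\in\mathfrak m^2$ let $\mathcal J_f$ be the ideal of its partial derivatives, and put

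$$T(f):=(f)+\mathfrak m\mathcal J_f,\qquad A(f):=\mathcal E/((f)+\mathcal J_f),\qquad \tau(f):=\dim A(f).$$

The germ $f$ has *finite multiplicity* if $\dim\mathcal E/\mathcal J_f<\infty$. We write $f\sim f'$ (*contact equivalence*) if $f'$ is a unit times $f\circ\chi$ for a diffeomorphism germ $\chi$. Primes never denote derivatives. *Generic* means residual in the strong $C^\infty$-topology. We need four classical facts.

**Fact 1** ([11]). A germ of finite multiplicity is equivalent to every germ with the same $N$-jet, for $N$ large. The contact classes of $N$-jets are the orbits of a Lie group, with tangent spaces $T(f)$ modulo $\mathfrak m^{N+1}$.

**Fact 2** ([12, Lemma 3.1]). A segment of jets lies in one orbit if it is everywhere tangent to the orbits and the orbit dimension is constant along it.

**Fact 3** ([15]). Every jet has a representative of finite multiplicity. In a generic family with finitely many parameters, all critical points have finite multiplicity.

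**Fact 4** ([11]). Let $\psi_1,\dots,\psi_\tau$ represent a basis of $A(f)$, and let $G_f(\beta,z):=f(z)+\sum\beta_j\psi_j(z)$. Every smooth deformation of $f$ with parameter $p$ equals a positive unit times $G_f(\beta(p),\chi(p,z))$, where $\beta(0)=0$ and $\chi(0,\cdot)=\mathrm{id}$. The derivative $D\beta(0)$ is given by the classes of the initial velocities in $A(f)$.

## 2 Guiding examples

In this section $J=\emptyset$.

*Example 2.1* Let $g=y^4+x_2y^2+x_1y$. At a critical point $y$ we have

$$g(x,y+z)-g(x,y)=z^2(z^2+4yz+6y^2+x_2).$$

Hence $M=\{x_1=-4y^3-2x_2y,\ x_2+2y^2\ge0\}$ is a smooth half-plane. For $g=(y^2-1)^2+x_1y$ and $n=2$, the germ of $M$ at $x=0$, $y=1$ is a half-plane as well. So $M$ does not distinguish $y^4$ from a tie of two nondegenerate minimizers. □

*Example 2.2* The number $b>0$ in $f_b=y_1^4+y_1^2y_2^2+by_2^6$ is a modulus with respect to coordinate changes [1]. However, if $g$ deforms $f_1$, then $b^{-2}g(x,\sqrt b\,y)$ deforms $f_b$, and the two feasible sets are linearly equivalent. So $M$ does not see $b$. This is why we use contact equivalence. □

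*Example 2.3* Let $n=7$, $m=2$, $\kappa>1$ and

$$g=(y_1^2+\kappa y_2^2)(y_1^2+\kappa^{-1}y_2^2)+x_1y_1+x_2y_2+x_3y_1^2+x_4y_1y_2+x_5y_2^2+x_6y_1^2y_2+x_7y_1y_2^2 .$$

The eigenvalues of one quadratic factor relative to the other have ratio $\kappa^2$. Thus $\kappa$ is a contact invariant of $g(0,\cdot)$. Theorem 4.2 will show that the germs of $M$ at the origin are pairwise non-diffeomorphic. □

## 3 Lower level singularities and the boundary of $M$

### 3.1 Regular points

Let $(\bar x,\bar y)\in M$. Our first condition is the following.

R1: $\operatorname{Argmin}L(\bar x)=\{y_0,\dots,y_k\}$ is finite, with $y_0=\bar y$. At each $y_i$ the linear independence constraint qualification (LICQ) holds, and the multipliers of the active constraints are positive.

By the splitting lemma with parameters, there are $x$-dependent coordinates $(z,\zeta,\vartheta)$ around $y_i$, with $\vartheta$ the active constraints, such that

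$$g=g_i(x,z)+\|\zeta\|^2+\sum_j\vartheta_j\mu_j(x,y),\qquad \mu_j>0,\quad z\in\mathbb R^{r_i},$$

and $f_i:=g_i(\bar x,\cdot)-g_i(\bar x,0)$ has vanishing 2-jet. As $f_i$ has a strict minimum, $f_i\in\mathfrak m^4$. We call $f_i$ the *singularity* and $r_i$ the *corank* of $y_i$. The nondegenerate class, $r_i=0$, is also denoted by $z^2$.

R2: All $f_i$ have finite multiplicity.

R3: The following map is a submersion at $(\bar x,0,\dots,0)$, where $g_i$ is evaluated at $(x,z^i)$ and derivatives are regarded as symmetric tensors:

$$(x,z^0,\dots,z^k)\mapsto\big(D_zg_0,\ D_z^2g_0,\ D_z^3g_0,\ (g_i-g_0,\ D_zg_i)_{i\ge1}\big).$$

**Definition 3.1** (*Regular and versal points*) The point $(\bar x,\bar y)$ is *regular* if R1–R3 hold. It is *versal* if R1 and R2 hold and the tuples $(1,\dots,1)$ and $(\partial_{x_j}g_i(\bar x,\cdot))_i$, $j=1,\dots,n$, span $\bigoplus_iA(f_i)$.

Versal points are regular. Indeed, modulo $\mathfrak m^4$ the ideal $(f_0)+\mathcal J_{f_0}$ is spanned by the partial derivatives of $f_0$, which arise from varying $z^0$. For $i\ge1$ we have $(f_i)+\mathcal J_{f_i}\subset\mathfrak m^2$.

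**Definition 3.2** (*Symbol*) The *symbol* of a regular point has two parts.

- The *principal class* is the contact class of $f_0$ if $r_0\ge2$. It is absent if $r_0\le1$.
- The *secondary list* is the unordered list, with repetitions, of the contact classes of $f_1,\dots,f_k$. If $r_0=1$, so that $f_0\sim z^{2d+2}$ with $d\ge1$, one further entry $z^{2d}$ is added.

### 3.2 Inequalities for $M$

Fix a regular point and write $r:=r_0$, $f:=f_0$. Let $f_{[4]}$ be the quartic part of $f$. By (1), for $x$ near $\bar x$ all global minimizers are near the $y_i$. Hence $M$ lies locally in

$$\Sigma:=\{\zeta=0,\ \vartheta=0,\ D_zg_0=0\},$$

which is an $n$-manifold by R3. For $u=(x,z^0)\in\Sigma$ put

$$F(u,z):=g_0(x,z^0+z)-g_0(x,z^0),\qquad W_i(u,z):=g_i(x,z)-g_0(x,z^0),\quad i\ge1.$$

Denote the base point by $u=0$. For any small $\varepsilon>0$ we have, as germs,

$$M=\{u\mid F(u,z)\ge0,\ W_i(u,z)\ge0\ \text{ for all } i \text{ and } \|z\|\le\varepsilon\}. \tag{2}$$

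If $r=0$, we drop $F$. If $r=1$, we replace $F$ by $F/z^2$ and count it among the $W_i$, $i\ge1$. If $f/z^2$ is nondegenerate, we also remove its variable by the splitting lemma. Now the germs $W_i(0,\cdot)$, $i\ge1$, run through the secondary list.

If $r\ge2$, we write

$$F(u,z)=Q(z)+C(z)+O(\|z\|^4),$$

with a quadratic form $Q(z)=z^TQz$ and a cubic form $C$, both depending on $u$. We replace $F$ by its blow-up

$$W_0(u,v,s):=s^{-2}F(u,sv),\qquad \|v\|=1,$$

where $(v,s)$ and $(-v,-s)$ are identified.

By R3, we may take $b_i:=W_i(u,0)$ and $D_zW_i(u,0)$, $i\ge1$, as part of a coordinate system on $\Sigma$. For $r\ge2$ we may include the coefficients of $Q$ and $C$ as well.

We write $\eta$ for the arguments of $W_i$ other than $u$, and $E_i$ for the zero set of $W_i(0,\cdot)$. Thus $E_i=\{0\}$ for $i\ge1$, and $E_0=\{s=0\}=\mathbb{RP}^{r-1}$.

### 3.3 Conormals

For a formal series $W\in\mathbb R[[u,\eta]]$ put $\mathcal O_W:=\mathbb R[[u,\eta]]/(W,D_\eta W)$.

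**Definition 3.3** (*Matching*) The series $W$ and $W'$ *match* if there is an $\mathbb R[[u]]$-algebra isomorphism $\mathcal O_{W'}\to\mathcal O_W$ which maps $D_uW'$ to a unit multiple of $D_uW$. Smooth families match at given points if their Taylor series do.

Matching is an equivalence relation. It is preserved by multiplication with units and by $u$-dependent changes of $\eta$.

**Lemma 3.1** *Let $M$ and $M'$ be diffeomorphic at regular points. Then the diffeomorphism extends to $\Sigma\to\Sigma'$. After identifying $\Sigma$ with $\Sigma'$, the following holds.*

*(a) The secondary lists have equal length, and after renumbering $W_i$ matches $W_i'$ for all $i\ge1$.*

*(b) If one of $r,r'$ is at least 2, then $r=r'$. After a linear change of $z$ in $F'$, we have $dQ=dQ'$ at $u=0$, and $W_0$ matches $W_0'$ at some point of $E_0$. If $f_{[4]}\ne0$, they match at every point of $E_0$.*

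*Proof* Put $\varphi_i(u):=\min W_i(u,\cdot)$, so that $M=\{\varphi_i\ge0\text{ for all } i\}$. These functions are Lipschitz. Their directional derivatives at $0$ are $b_i$ for $i\ge1$, and the least eigenvalue of $Q$ for $i=0$.

Let $\nu_i$ be the vector with $b_i=1$, resp. $Q=\mathrm{Id}$, and all other coordinates zero. Near $0$ every $\varphi_i$ increases along $\nu:=\sum\nu_i$ at rate at least $1/2$. Thus $M$ is the epigraph of a Lipschitz function, unless there are no inequalities and $M=\Sigma$. Its tangent cone is

$$\{Q\succeq0,\ b_i\ge0\ (i\ge1)\}. \tag{3}$$

Compose the given maps with retractions onto $\Sigma'$ and $\Sigma$. Since (3) has interior points, the derivatives of the resulting maps are mutually inverse. This gives the extension.

The extreme rays of the dual cone of (3) are spanned by the $db_i$ and the $dQ(v)$. The former are isolated, and the latter form a copy of $\mathbb{RP}^{r-1}$. This gives the renumbering and the equality $r=r'$. Linear automorphisms of the positive semidefinite cone are congruences [14], so we can arrange $dQ=dQ'$.

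Put $Z_i:=\{W_i=0,\ D_\eta W_i=0\}$. Along $\{0\}\times E_i$ the covectors $D_uW_i$ and $D_u\partial_{\eta_j}W_i$ are linearly independent. Hence, near this set, $Z_i$ is an $(n-1)$-manifold, and

$$\gamma_i:Z_i\to\mathbb P(T^*\Sigma),\qquad (u,\eta)\mapsto(u,[D_uW_i(u,\eta)])$$

is an embedding. Every $u\in\partial M$ lies under some $Z_i$. At almost every such $u$ the Lipschitz graph $\partial M$ has a tangent hyperplane. This hyperplane is the kernel of $D_uW_i(u,\eta)$ whenever $(u,\eta)\in Z_i$, because $W_i(\cdot,\eta)\ge0$ on $M$.

Call $\bar\eta\in E_i$ *thick* if the projection of every neighborhood of $(0,\bar\eta)$ in $Z_i$ meets $\partial M$ in a set of positive $(n-1)$-measure. Then $\gamma_i(Z_i)\cap\gamma_i'(Z_i')$ has positive measure in $\gamma_i(Z_i)$ in every neighborhood of $\gamma_i(0,\bar\eta)$. A smooth function with nonzero Taylor series has, locally, a zero set of measure zero. So the equations of $\gamma_i'(Z'_i)$ vanish to infinite order on $\gamma_i(Z_i)$ at this point. The two manifolds have equal dimension, hence the same formal ideal. Therefore $W_i$ and $W_i'$ match at every thick point.

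Each $E_i$ contains a thick point. Indeed, for small $t>0$ there is a point $t(\nu-\nu_i)+o(t)\nu$ at which $\varphi_i=0$ and all other $\varphi_j$ are positive. A neighborhood of this point in $\partial M$ lies under $Z_i$. The claim follows from the compactness of $E_i$.

Finally, let $f_{[4]}(v)>0$. Define $u_t$ by $Q=t(\mathrm{Id}-vv^T)$ and $b_i=t$, the other coordinates being zero. Then

$$W_0(u_t,\tilde v,s)=t\big(1-(v^T\tilde v)^2\big)+s^{-2}f(s\tilde v)+O(ts^2).$$

For small $t>0$ this function is nonnegative with the single zero $(v,0)$, and the other $W_i(u_t,\cdot)$ are positive. So a neighborhood of $u_t$ in $\partial M$ lies under points of $Z_0$ close to $(u_t,v,0)$, and $v$ is thick. Thick points form a closed set. Hence all of $E_0$ is thick if $f_{[4]}\neq0$. □

The next lemma is a formal version of the uniqueness of generating families [1, Sect. 20].

**Lemma 3.2** *If $W_i$ matches $W_i'$, where $i\ge1$, then $W_i(0,\cdot)\sim W_i'(0,\cdot)$.*

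*Proof* Drop the index and put $p:=W(0,\cdot)\in\mathfrak m^4$. The embedding dimension of $\mathcal O_W/(u)$ is the number of variables $\eta$. So both families have equally many variables, and the isomorphism lifts to a $u$-dependent change of $\eta$.

After this change and multiplication by a unit, $W'-W$ and all its first derivatives lie in $I:=(W,D_\eta W)$. As $I$ is generated by part of a coordinate system, $W'-W\in I^2$. Thus $\delta:=W'(0,\cdot)-p$ lies in $((p)+\mathcal J_p)^2$, which implies $T(\delta)\subset\mathfrak mT(p)$. By Nakayama's lemma, $T(p+t\delta)=T(p)$ for all $t$, and this ideal contains $\delta$. Now apply Facts 1 and 2. □

### 3.4 Two algebraic lemmas

From now on $r\ge2$. For a series $p(u,z)$ in the ideal $(z)$ define the row vector $\rho(p):=\int_0^1D_zp(u,tz)\,dt$, so that $p=\rho(p)z$. For $H\in(z)^2$ put

$$e(H):=D_zH\cdot z-2H\in(z)^3 .$$

Let $a(H)$ be the matrix with rows $\rho(\partial_{z_j}H)$. Let $S_i(H)$ be the determinant of $a(H)$ with row $i$ replaced by $\rho(e(H))$. Such determinants are known in elimination theory as Sylvester forms [10]. By Cramer's rule,

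$$z_lS_i(H)\ \text{ is a combination of } e(H) \text{ and } \partial_{z_j}H,\ j\ne i, \tag{4}$$

whose coefficients are cofactors of the modified matrix.

**Lemma 3.3** *Let $u=(Q,C,w)$ be independent variables and $f_{[4]}$ a fixed quartic form. Put $e_0:=C(z)+2f_{[4]}(z)$. Let the polynomial $K(u,z)\in(z)^2$ vanish on $\{Qz=0,\ e_0=0,\ z_1\ne0\}$. Then*

$$K=\xi^T\,2Qz+\theta\, e_0+\rho(e_0)\operatorname{adj}(2Q)\lambda \tag{5}$$

*with polynomials $\xi_j(u,z)\in(z)$, $\theta(u,z)$ and $\lambda_i(u)$.*

*Proof* First let $f_{[4]}=0$. We may assume that $K$ is homogeneous of degree $d\ge2$ in $z$. For each $z\ne0$ the $r+1$ equations $Qz=0$, $C(z)=0$ are independent linear conditions on $u$. They define a vector bundle over $\mathbb P^{r-1}$, in which the real points with $z_1\neq0$ are Zariski dense. Let $\mathcal I$ be its ideal sheaf on $\mathbb P^{r-1}$ over $\mathbb R[u]$. Then $K\in H^0(\mathcal I(d))$.

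The sheaf $\mathcal I$ is resolved by the Koszul complex with terms

$$\mathcal K_i=\mathcal O(-i)^{\binom ri}\oplus\mathcal O(-i-2)^{\binom r{i-1}},\qquad 1\le i\le r+1 .$$

The only higher cohomology of $\mathcal O(j)$ is $H^{r-1}$, and it vanishes for $j>-r$. In particular $H^{r-1}(\mathcal K_{r-1}(d))=0$. Hence the cokernel of $H^0(\mathcal K_1(d))\to H^0(\mathcal I(d))$ is a quotient of

$$H^{r-1}(\mathcal K_r(d))=H^{r-1}(\mathcal O(d-r-2))^r .$$

For $d\ge3$ this is zero, and (5) holds with $\lambda=0$.

For $d=2$ it is a free $\mathbb R[u]$-module with $r$ generators of degree $r$ in $u$. The $r$ entries of $\rho(C)\operatorname{adj}Q$ have this degree, and they lie in $H^0(\mathcal I(2))$ by Cramer's rule. So it suffices to show that they are linearly independent over $\mathbb R$ in the cokernel. Given $0\ne\lambda\in\mathbb R^r$, choose $z$ with $z^T\lambda\neq0$, $Q$ with kernel $\mathbb Rz$, and $C$ with $C(z)\ne0$. At this point the image of $H^0(\mathcal K_1(2))$ vanishes. However, $\rho(C)\operatorname{adj}(Q)\lambda$ is a nonzero multiple of $C(z)\,z^T\lambda$.

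For general $f_{[4]}$, regard the forms as symmetric tensors and substitute $\tilde C:=C+2f_{[4]}(z,\cdot,\cdot,\cdot)$. This is an automorphism of $\mathbb R[u,z]$ with $\tilde C(z,z,z)=e_0$ and $\tilde C(z,z,\cdot)=\rho(e_0)$. We obtain (5), except that $\lambda$ may depend on $z$. By Cramer's rule, the part of $\lambda$ in $(z)$ can be absorbed into $\xi$ and $\theta$. □

The first two terms of (5) come from contact transformations of the family. The third does not. The next lemma shows that it is harmless at $u=0$.

**Lemma 3.4** *If $p\in\mathfrak m^4$ has finite multiplicity and $r\ge2$, then $S_i(p)\in T(p)$ in $\mathbb R[[z]]$ for all $i$.*

*Proof* We may work in $\mathbb C[[z]]$. Write $p_j:=\partial_{z_j}p$ and $\mathcal J:=\mathcal J_p$. Along any nonzero formal arc through $0$, the chain rule gives $\operatorname{ord}p>\operatorname{ord}\mathcal J$. Hence all elements of $T(p)$ have order greater than $\operatorname{ord}\mathcal J$. The cofactors in (4) lie in $\mathfrak m^2$, so also

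$$\operatorname{ord}S_i(p)>\operatorname{ord}\mathcal J. \tag{6}$$

Since $p$ has finite multiplicity, $\Gamma_j:=\{p_l=0,\ l\ne j\}$ is a curve, and $p_j$ vanishes on none of its branches. Choose a linear form $\ell$ such that $\tilde e:=e(p)+\ell^2p_i$ vanishes on no branch of $\Gamma_i$. Then $\mathfrak q:=(\tilde e,\ p_j\ (j\ne i))$ is a complete intersection of finite codimension. Its quotient ring has a one-dimensional socle. Thus every ideal strictly containing $\mathfrak q$ contains $\mathfrak q:\mathfrak m$.

Comparing orders on a branch of $\Gamma_i$ shows $p_i\notin\mathfrak q$. Hence $\mathfrak q:\mathfrak m\subset(p)+\mathcal J$. Now add $p_i\ell\,D\ell$ to the row $\rho(e(p))$. This changes $S_i(p)$ by an element of $\mathfrak m\mathcal J$, and the new determinant lies in $\mathfrak q:\mathfrak m$ by Cramer's rule. Therefore

$$S_i(p)=\alpha p+\sum_j\beta_jp_j$$

with suitable series $\alpha,\beta_j$. Applying (6) on a branch of $\Gamma_j$ gives $\beta_j\in\mathfrak m$ for every $j$. □

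### 3.5 The principal class

**Proposition 3.5** *In the situation of Lemma 3.1(b) we have $f\sim f'$.*

*Proof* We pass to Taylor series and move $F'$ towards $F$, order by order. Each move preserves the matching and the contact class of every jet of $f'$.

*Step 1: Weights.* After a rotation, matching holds at $v=(1,0,\dots,0)$. We use the chart $v_1=1$ with $\eta=(v_2,\dots,v_r,s)$. For $H\in(z)^2$ let $W^H:=s^{-2}H(u,sv)$. Then

$$\partial_{v_j}W^H=(a(H)v)_j\ \ (j\ge2),\qquad \partial_sW^H=s^{-3}e(H),\qquad v^Ta(H)v=2W^H+s\,\partial_sW^H. \tag{7}$$

Hence $(W^H,D_\eta W^H)$ is generated by $\partial_sW^H$ and the entries of $a(H)v=s^{-1}D_z^TH$. Put $W:=W^F$, $W':=W^{F'}$ and $\mathcal O:=\mathcal O_W$.

Take coordinates $u=(Q,C,w)$ adapted to $F$. Give the entries of $Q$ weight 3, the variables $C,w,z,s$ weight 2, and $v$ weight 0. Then

$$\begin{aligned}W&=Q(v)+sC(v)+s^2f_{[4]}(v)+(\text{weight}\ge5),\\ W'&=Q(v)+B(v)+sC^*(v)+s^2f'_{[4]}(v)+(\text{weight}\ge5).\end{aligned}$$

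Here $B$ is a quadratic form depending quadratically on $(C,w)$. The cubic form $C^*$ depends linearly on $(C,w)$, and it is nonzero by R3.

The generators of the ideal have the initial forms $2Qv$ and $C(v)+2sf_{[4]}(v)$. We solve for the first column of $Q$ and the coefficient $C_{111}$ of $z_1^3$. This identifies $\mathcal O$ with the weighted power series ring in the remaining variables. The quotient map does not lower weights, and on initial forms it is the restriction to

$$Qv=0,\qquad C(v)+2sf_{[4]}(v)=0. \tag{8}$$

Matching provides elements $\eta'=(v',s')$ of $\mathcal O$ with

$$W'(u,\eta')=0,\qquad D_\eta W'(u,\eta')=0,\qquad [D_uW'(u,\eta')]=[D_uW(u,\eta)]. \tag{9}$$

For $u=0$ and $s=0$ we have $D_uW=D_uW'$. Since $\eta\mapsto[D_uW'(0,\eta)]$ is an immersion, $s'$ and $v'-v$ lie in the ideal $(u,s)$. So they have weight at least 2.

*Step 2: Weight four.* Let $\sigma$ be the part of $s'$ of weight 2. Take the part of weight 2 of $\partial_sW'(u,\eta')=0$, and the part of weight 4 of $W'(u,\eta')-W(u,\eta)=0$. On (8) this gives

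$$C^*(v)+2\sigma f'_{[4]}(v)=0,\qquad B(v)=\sigma^2f'_{[4]}(v)-s^2f_{[4]}(v). \tag{10}$$

If $f_{[4]}\ne0$, elimination of $\sigma$ and $s$ yields the following identity in $\mathbb R[C,w,v]$:

$$4f_{[4]}f'_{[4]}B=f_{[4]}\,C^{*2}-f'_{[4]}\,C^2. \tag{11}$$

In particular, $f'_{[4]}\ne0$. By symmetry, either both quartic parts vanish or neither does. We may replace $F'$ by $c^2F'(u,z/c)$ with $c\neq0$. This keeps $Q'$, and it divides $C^*$ by $c$ and $f'_{[4]}$ by $c^2$.

Suppose both quartic parts vanish. By (10), the irreducible polynomial $C(v)$ divides $C^*(v)$ and $B(v)$. Comparing degrees gives $C^*=cC$ and $B=0$. After scaling, $W'-W$ has weight at least 5.

Suppose neither vanishes. By (11), $f_{[4]}$ divides $f'_{[4]}$. Both are nonnegative, so after scaling they are equal. Then

$$4f_{[4]}B=(C^*-C)(C^*+C).$$

No prime factor of $f_{[4]}$ divides both factors on the right, since it does not divide $C(v)$. Thus $f_{[4]}=q_+q_-$ with coprime forms $q_\pm$ dividing $C^*\mp C$.

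If one of $q_\pm$ is constant, comparing degrees gives $C^*=\pm C$ and $B=0$. After scaling by $\pm1$, again $W'-W$ has weight at least 5.

Otherwise, note that every cubic form lies in the ideal $(q_+,q_-)$. So $q_+$ and $q_-$ have no common complex projective zero, which forces $r=2$. Being coprime factors of a nonnegative binary quartic, they are semidefinite quadratic forms. We postpone this case to Step 5.

*Step 3: The leading difference.* Suppose that $\delta:=W'-W$ has weight at least $k$, where $k\ge5$. We claim that its part of weight $k$ vanishes on (8).

We have

$$\frac{\partial W/\partial Q_{1j}}{\partial W/\partial Q_{11}}=2v_j+O(s^2),\qquad \frac{\partial W/\partial C_{111}}{\partial W/\partial Q_{11}}=s+O(s^2).$$

For $W'$ these ratios change by terms of weight at least $k-3$ and $k-2$, respectively. Let $\alpha$ and $\beta$ be the lowest weights in $v'-v$ and $s'-s$. The last equation of (9) gives

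$$\alpha\ge\min(k-3,\beta+2),\qquad \beta\ge\min(k-2,\alpha+4).$$

Hence $\alpha\ge k-3$ and $\beta\ge k-2$.

Now expand $0=W(u,\eta')+\delta(u,\eta')$ around $\eta$. In this expansion each differentiation in $v$, together with its increment, raises the weight by at least $k-3$. For $s$ the gain is at least $k-4$. The terms of order zero and one in $W$ vanish in $\mathcal O$. Moreover, $W$ has weight at least 3, and its terms containing $s$ have weight at least 4. So all terms other than $\delta(u,\eta)$ have weight at least $2k-4>k$. This proves the claim.

*Step 4: Removing the leading difference.* Let $K$ be the part of $F'-F$ of weight $k+4$. By Step 3 and Lemma 3.3 it has the form (5), and we may take $\xi,\theta,\lambda$ weighted homogeneous. Consider the series $H\in(z)^2$ for which $H-F$ has weight at least 9, and define

$$X(H):=D_zH\cdot\xi+\theta\,e(H)+\sum_i\lambda_iS_i(H)\in(z)^2 .$$

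Then $X(H)$ equals $K$ up to terms of higher weight. The lowest weight in $X(H)-X(\tilde H)$ exceeds that in $H-\tilde H$ by at least $k-4\ge1$. Hence Picard iteration solves

$$\partial_tH_t=-X(H_t),\qquad H_0=F',$$

with coefficients polynomial in $t$. The difference $H_1-F$ has weight at least $k+5$.

*The matching is preserved.* Put $W_t:=W^{H_t}$. Use (7), and (4) with $l=1$. For $u=0$ and $s=0$, the entries of $a(H_t)$, $s^{-2}\rho(e(H_t))$ and $s^{-1}\xi$ vanish. Since $r\ge2$, we obtain

$$\partial_tW_t=\omega_tW_t+D_\eta W_t\cdot\pi_t,\qquad \pi_t(0,0)=0,$$

with series $\omega_t,\pi_t$ whose coefficients are polynomial in $t$. The formal flow $\chi_t$ of $-\pi_t$ exists for all $t$, as its coefficients solve a triangular system of linear differential equations. Then $W_t(u,\chi_t(u,\eta))$ is a unit multiple of $W'$. So $W^{H_1}$ matches $W$.

*The contact class is preserved.* Setting $u=0$ in $X$ gives a polynomial vector field on each jet space $\mathfrak m^4/\mathfrak m^{N+1}$. By Lemma 3.4 and Fact 3, this field is tangent to every contact orbit. By uniqueness of integral curves, the set of times which a curve spends in a given orbit is open. So the $N$-jets of $H_t(0,\cdot)$, $0\le t\le1$, lie in one orbit.

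We replace $F'$ by $H_1$ and repeat Steps 3 and 4. For any $N$, after finitely many repetitions the $N$-jets at $u=0$ agree. Fact 1 gives $f\sim f'$.

*Step 5: The postponed case.* Here $r=2$ and $f_{[4]}=f'_{[4]}=q_+q_-$.

If both factors are definite, $f_{[4]}$ has four distinct complex roots. Its Jacobian ideal then contains all forms of degree at least 5. Successive coordinate changes and Fact 1 give $f\sim f_{[4]}\sim f'$.

Otherwise we may assume that $f_{[4]}$ is $z_1^2(z_1^2+z_2^2)$ or $z_1^2z_2^2$. In degrees at least 5, its Jacobian ideal contains all multiples of $z_1$, resp. of $z_1z_2$. We remove these terms by successive coordinate changes, and then multiply $f,z_1,z_2$ by suitable positive units. This gives the familiar normal form

$$f\sim z_1^p+z_1^2z_2^2+z_2^q,$$

with even exponents, $q\ge6$, and $p=4$, resp. $p\ge6$. The same holds for $f'$.

At the real zero $v=(0,1)$ of $f_{[4]}$, the function $W_0(0,\cdot)$ equals $s^2\tilde v^2+s^{q-2}$ in suitable coordinates $(\tilde v,s)$. Thus

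$$\mathcal O_{W_0}/(u)\cong\mathbb R[[\tilde v,s]]\big/\big(s^2\tilde v,\ 2s\tilde v^2+(q-2)s^{q-3},\ s^{q-2}\big).$$

The nilradical of this algebra is $(s)$, and $s^{q-3}\ne0=s^{q-2}$. So the algebra determines $q$. If $p\ge6$, the algebra at $v=(1,0)$ determines $p$ in the same way. By Lemma 3.1(b), matching holds at these points. Hence $f$ and $f'$ have the same exponents. □

## 4 Main results

For $J=\emptyset$ let $\mathcal G$ denote the open set of smooth functions $g$ satisfying (1).

**Theorem 4.1** (Regularity is generic) *Let $J=\emptyset$, and let $n,m$ be arbitrary. For generic $g\in\mathcal G$ every point of $M$ is regular.*

*Proof* By Fact 3, generically all critical points have finite multiplicity. They are then isolated, and (1) gives R1 and R2.

For given $k$ and $r$, consider the $(k+1)$-fold 3-jets over a common $x$ with the following properties: all points are critical, all values agree, and at the first point the Hessian has corank $r$ and the cubic term vanishes on its kernel. These jets form a submanifold which is invariant under $x$-dependent changes of $y$. In the coordinates of Sect. 3.1, its equations are $\zeta=0$ at each point, together with the components of the map in R3. So R3 expresses transversality to this submanifold. There are countably many pairs $(k,r)$, and the multijet transversality theorem [6] applies. □

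**Theorem 4.2** (The feasible set determines the symbol) *Consider two bilevel problems with smooth lower levels satisfying (1). If their feasible sets have diffeomorphic germs at regular points, then these points have the same symbol.*

*Proof* The secondary lists agree by Lemmas 3.1(a) and 3.2. By Lemma 3.1(b), a principal class is present for both points or for neither. If it is present, the classes agree by Proposition 3.5. □

For the converse, we attach two set germs to a minimum $f$ of finite multiplicity:

$$N(f):=\{\beta\mid G_f(\beta,z)\ge0\text{ for }\|z\|\le\varepsilon\},\qquad P(f):=\{(\beta,z)\mid\beta\in N(f),\ G_f(\beta,z)=0\}.$$

By Fact 4, their diffeomorphism types depend only on the contact class of $f$. For nondegenerate $f$, the set $N(f)$ is a half-line and $P(f)$ is a point.

**Theorem 4.3** (Classification at versal points) *At a versal point, $M$ is diffeomorphic to*

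$$P(f_0)\times N(f_1)\times\dots\times N(f_k)\times\mathbb R^{\,n+1-\sum_i\tau(f_i)}. \tag{12}$$

*The germs of two feasible sets at versal points are diffeomorphic if and only if their dimensions $n$ and their symbols agree.*

*Proof* Adjoining the optimal value $c$ identifies $M$ with

$$\{(x,c,z)\mid g_i(x,\cdot)-c\ge0\text{ for all } i,\ \ g_0(x,z)-c=0\}.$$

Apply Fact 4 to each deformation $g_i-c$, with parameter $(x,c)$. Versality says that the resulting map $(x,c)\mapsto(\beta_0,\dots,\beta_k)$ is a submersion. Completing it to a coordinate system gives (12).

A point of $P(z^{2d+2})$ is a nonnegative monic polynomial of degree $2d+2$ without $z^{2d+1}$-term, together with a root $z^0$. Division by $(z-z^0)^2$ identifies these points with the nonnegative monic polynomials of degree $2d$. Translation of the variable then gives

$$P(z^{2d+2})\cong N(z^{2d})\times\mathbb R .$$

So (12) depends only on $n$ and the symbol. The converse follows from Lemma 3.1 and Theorem 4.2. □

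**Theorem 4.4** (Dimensions with a finite list) *Let $J=\emptyset$.*

*(a) Let $m=1$ or $n\le6$. For generic $g\in\mathcal G$, every germ of $M$ is diffeomorphic to exactly one of the models*

$$N(z^{2d_1})\times\dots\times N(z^{2d_l})\times\mathbb R^{\,n-\sum(2d_i-1)},$$

*where $l\ge0$, $d_1\ge\dots\ge d_l\ge1$ and $\sum(2d_i-1)\le n$. Each model occurs at a versal point. For $n=1,\dots,6$ their number is $2,3,5,7,10,14$.*

*(b) Let $m\ge2$ and $n\ge7$. There is a nonempty open set $\mathcal U\subset\mathcal G$ with the following property. For any countable list of set germs, those $g\in\mathcal U$ for which every germ of $M$ is diffeomorphic to a member of the list form a meagre set.*

*Proof* (a) At a regular point with $r_0\ge2$, the coefficients of $Q$ and $C$ provide at least $3+4$ coordinates on $\Sigma$. By Theorem 4.1, generically all global minimizers therefore have corank at most one, and their singularities are of the form $z^{2d}$. For tuples of these singularities with equal values, versality is transversality to one of countably many multijet orbits. So generically all points are versal.

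Theorem 4.3 gives the models and shows that they are distinct. To realize a model, take a nondegenerate $\bar y$ with competitors $z^{2d_i}$, and deform the competitors independently by means of cut-off functions. The models correspond to the partitions of $0,1,\dots,n$ into odd parts, which gives the numbers.

(b) Add $y_3^2+\dots+y_m^2$ to the function of Example 2.3, with $\kappa=2$. The seven monomials of the deformation and the two partial derivatives of the quartic span $\mathfrak m/\mathfrak m^4$. So R3 holds at the origin, already for the parameters $x_1,\dots,x_7$.

By the implicit function theorem, each $g$ in a small neighborhood $\mathcal U$ has a unique nearby critical point with $x_8=\dots=x_n=0$, corank two and vanishing reduced cubic term. Its quartic term is positive definite with distinct roots. For small $\mathcal U$ this point is the only global minimizer at its parameter value, and it is a regular point of $M$.

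The invariant $\kappa(g)$ of its quartic term is continuous on $\mathcal U$. It is constant on no open subset, since we may add a small cut-off quartic form centered at the point. So the level sets of $\kappa$ are closed and nowhere dense. By Theorem 4.2, each member of the list accounts for at most one value of $\kappa$. □

*Remark 4.1* Every minimum $f$ of finite multiplicity occurs as the only global minimizer at a versal point with $n=\tau(f)-1$. To see this, extend $f$ to a proper function which is positive outside the origin, and cut off its deformation $G_f$, omitting the constant term. Among points with a unique global minimizer, the symbol determines the contact class of $f$. Thus a smooth classification of bilevel feasible sets contains the contact classification of all minima of finite multiplicity. This makes the obstruction described in [9, Sect. 5] precise. □

*Remark 4.2* Proposition 3.5 cannot be obtained by comparing $W_0(0,\cdot)$ and $W_0'(0,\cdot)$ point by point. Suppose that the leading form of $f$ is positive definite of degree $d$. Then, at each point of $E_0$, the function $W_0(0,\cdot)$ is $s^{d-2}$ times a unit, whatever $f$ may be. The remaining information is recovered by Lemma 3.3, which is a global statement on projective space. □

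## 5 Towards vanishing multipliers

Theorems 4.2 and 4.3 allow inequality constraints, but R1 requires positive multipliers. Without this requirement, $M$ may forget a contact modulus.

*Example 5.1* We vary the mixed term in [9, Example 5.5]. For $|b|<2$ let

$$g=(y_1-x_1)^2+b\,(y_1-x_1)(y_2-x_2)+(y_2-x_2)^2,\qquad y_1\ge0,\ y_2\ge0 .$$

The linear part of a diffeomorphism preserving the quadrant is diagonal, up to exchanging the axes. Hence $b$ is an invariant of $g(0,\cdot)$ under such diffeomorphisms and multiplication by positive units.

On the other hand, $y$ and $\mu:=D_yg$ are linear coordinates on $\mathbb R^4$. By convexity,

$$M=\{y\ge0,\ \mu\ge0,\ y_1\mu_1=y_2\mu_2=0\}$$

for every $b$. So all these feasible sets are linearly equivalent. □

It remains open which invariants of boundary and corner singularities are determined by $M$. An answer would be the natural route to an analogue of Theorem 4.4 for $J\ne\emptyset$.
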